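\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Persistent Mixed Equilibria of Fictitious Play and Noisy Best Response in Potential Games with Many Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regular completely mixed equilibrium of a potential game is a saddle point of the potential, and it lies on the discontinuity set of the best-response map. In continuous time, best-response dynamics avoid such equilibria for almost every potential game and almost every initial condition.

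We show that this fails in discrete time when the players move simultaneously. For every sufficiently large number of players, there is a nonempty open set of two-action potential games in which fictitious play converges to a regular completely mixed equilibrium from a nonempty open set of initial beliefs, however ties are broken. In the same games, the constant-step dynamics have invariant measures that converge to this saddle as the step vanishes, for every noise law that has a density and is supported in a small enough ball. The radius of this ball does not depend on the step.

Boundedness of the noise matters. If the noise is centered, integrable and of full support, then no regular non-pure equilibrium of any two-action potential game carries limiting mass.
\end{abstract}

\section{Introduction}

Stochastic approximation theory predicts that nondegenerate noise drives an algorithm away from saddle points. For constant steps, the prediction concerns invariant measures: their weak limits should have no atom at a saddle. Results of this kind were proved by Fort and Pag\`es \cite{FP} and recently, for perturbed maps and under second-moment assumptions, by Attali \cite{Attali}.

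One of the motivations of \cite{Attali} is learning in games by exact, unsmoothed best responses. Its exclusion theorems, however, require the update map to be regular at the equilibrium, and the best-response map is discontinuous at every regular mixed equilibrium. This leaves open whether mixed equilibria of potential games are excluded. We study the question for the recursion
\begin{equation}\label{eq:dyn}
X_{t+1}=\Pi\bigl(X_t+\gamma_t\,(a_t-X_t+\varepsilon_{t+1})\bigr).
\end{equation}
Here $X_t\in[0,1]^N$ lists the mixed strategies of $N$ players with two actions each, $a_t\in\{0,1\}^N$ is a best response to $X_t$, and $\Pi$ is the projection onto the cube. With no noise and steps of order $1/t$, this is fictitious play with simultaneous moves \cite{Brown,MS}.

There are good reasons to expect exclusion. Fictitious play approaches the set of equilibria of a potential game \cite{MS}, and its continuous-time version generically converges to a pure equilibrium \cite{SMK}. The classical miscoordination cycle \cite{FK} does converge to a mixed equilibrium, but it needs an exact relation between the payoffs. We prove that generic exclusion is nevertheless false, both with no noise and with small nondegenerate noise.

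\subsection*{Contributions}

All games below have two actions per player, and the players move simultaneously.

\begin{itemize}
\item \textbf{Robust convergence of fictitious play to a saddle.}
For every sufficiently large $N$, we construct an open set of $N$-player games, containing a game with identical interests, in which fictitious play converges at rate $1/t$ to a regular completely mixed equilibrium. This holds for a nonempty open set of initial beliefs and weights, and for every way of breaking ties (Theorem~\ref{thm:main} and Corollary~\ref{cor:fp}). A variant uses no prior beliefs: play starts from a given pure profile, and all players but one mix in the limit.

\item \textbf{Failure of exclusion under bounded noise.}
In the same games, the constant-step chain has invariant measures converging to the Dirac mass at the saddle, for every noise law that has a density and is supported in a fixed small ball (Theorem~\ref{thm:inv}). A nondegenerate Hessian and a nondegenerate noise covariance therefore do not suffice for exclusion at a discontinuity.

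\item \textbf{Exclusion under noise of full support.}
For centered noise with full support and a finite first moment, every regular non-pure equilibrium of a potential game has zero limiting mass, whatever the number of players (Theorem~\ref{thm:excl}).
\end{itemize}

The first two results need a very large number of players, which we do not estimate. They are also local: the initial conditions form a ball whose radius is proportional to the initial step.

The obstacle to overcome is that a player's incentive does not depend on her own past play. Her frequency can be corrected only by the other players, and in a potential game their direct reaction reinforces her deviation. We first find eighteen players who correct one another when their payoffs are forced periodically. Such a group can act as a regulator for other players. We then generate the forcing inside the game, by means of miscoordination cycles that serve as clocks. Each clock is kept on time by regulators that are driven by other clocks.

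\subsection*{Related work}

The closest result is that of Swenson, Murray and Kar \cite{SMK}. They prove that, in almost every potential game, continuous-time best-response dynamics converge to a pure equilibrium from almost every initial condition. Corollary~\ref{cor:fp} shows that the same statement is false for discrete-time fictitious play. For two players in continuous time, Krishna and Sj\"ostr\"om \cite{KS} rule out, for almost all games, cyclic convergence to an equilibrium in which both players use more than two actions. When best responses are smoothed, mixed equilibria of two-player partnership games are unstable \cite{HH}, and nonconvergence theorems such as \cite{Pemantle} apply. For constant steps and set-valued drifts, Roth and Sandholm \cite{RS} localize limiting invariant measures on recurrent points, a class that includes the saddles.

A contrast between bounded and Gaussian noise was recently found for subgradient descent by Li and Hu \cite{LH}; see also \cite{Li}. Those examples concern nonsmooth objectives. In ours the potential is a nondegenerate quadratic form, and the discontinuity comes from the decision rule.

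The construction draws on several known ideas. The clocks are versions of the cycle in \cite{FK}. Stabilization by periodic feedback is classical in control theory \cite{AW}. Internal clocks are used to make symmetric threshold networks simulate asymmetric ones \cite{Orponen}, and mutually repairing components appear in fault-tolerant automata \cite{Gacs}. No result from these works is needed in the proofs.

\subsection*{Organization of the paper}

Section~\ref{sec:frame} fixes the setting and defines traps. Section~\ref{sec:forced} constructs a trap under periodic forcing, and Section~\ref{sec:auto} removes the forcing. Section~\ref{sec:persist} applies the result to fictitious play and to invariant measures. Section~\ref{sec:excl} proves exclusion under noise of full support.

\section{Best-response framework and traps}\label{sec:frame}

\subsection{Notation and setting}

\paragraph{Norms.}
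We write $|\cdot|$ for the supremum norm, $\|\cdot\|$ for the induced operator norm and $|\cdot|_2$ for the Euclidean norm. The vectors $e_i$ form the canonical basis, and $\one=(1,\dots,1)$.

\paragraph{Games.}
A game is a list of payoff functions $\pi_i:\{0,1\}^N\to\R$, $1\le i\le N$. Games thus form a finite-dimensional vector space. We extend each $\pi_i$ to a function that is affine in each variable, and set $D_i=\partial_i\pi_i$. A profile $a\in\{0,1\}^N$ is a \emph{best response} to $x\in[0,1]^N$ if $a_i=1$ whenever $D_i(x)>0$ and $a_i=0$ whenever $D_i(x)<0$.

The game is a \emph{potential game} if $D=\nabla\Phi$ for some function $\Phi$ that is affine in each variable. It has \emph{identical interests} if all the $\pi_i$ are equal.

\paragraph{Equilibria.}
Let $x^*$ be a Nash equilibrium and let $J=\{i:0<x_i^*<1\}$. It is \emph{pure} if $J$ is empty, and \emph{completely mixed} if $J$ contains all players. It is \emph{regular} if $D_i(x^*)\ne0$ for $i\notin J$ and the matrix $(\partial_jD_i(x^*))_{i,j\in J}$ is invertible. In a potential game this matrix is symmetric with zero diagonal. At a regular non-pure equilibrium it therefore has eigenvalues of both signs.

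\subsection{Traps}

Near a completely mixed equilibrium, the rescaled variable $w_t=(X_t-x^*)/\gamma_t$ moves by approximately $a_t-x^*$. The next definition describes this motion while allowing arbitrary small errors, both in the decisions and in the increments.

\begin{definition}\label{def:trap}
Let $F_t:\R^N\to\R^N$, $t\ge0$, be maps, called \emph{fields}, and let $\alpha\in(0,1)^N$ be a vector of \emph{rates}. A finite or infinite sequence $(w_t)$ is a \emph{$\delta$-path} if, for each of its steps, there is $a_t\in\{0,1\}^N$ such that
\begin{itemize}
\item[(i)] $a_{t,i}=1$ if $F_t(w_t)_i>\delta$, and $a_{t,i}=0$ if $F_t(w_t)_i<-\delta$;
\item[(ii)] $|w_{t+1}-w_t-(a_t-\alpha)|\le\delta$.
\end{itemize}
The system has a \emph{trap} with center $w^*$, tolerance $\delta>0$ and radius $R$ if every $\delta$-path with $|w_0-w^*|\le\delta$ satisfies $|w_t|\le R$ at all times.
\end{definition}

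We seek a trap for a time-independent field $w\mapsto Aw$, where $A$ is symmetric with zero diagonal.

\section{A trap under periodic forcing}\label{sec:forced}

\subsection{A correction routine}

Suppose that player $g$ plays action $1$ one extra time. The following lemma gives a chain of reactions, each following the incentives created by the earlier ones, whose net effect is essentially to lower the incentive of $g$ alone.

\begin{lemma}[Correction routine]\label{lem:routine}
There are a symmetric $18\times18$ matrix $K$ with zero diagonal and a number $\eta\in(0,1/20]$ with the following property. For each index $g$ there is a finite sequence $d^0=e_g,d^1,\dots,d^{J_g}=z_g$ in $\Z^{18}$ such that:
\begin{itemize}
\item[(i)] $d^{j+1}-d^j\in\{-1,0,1\}^{18}$, and whenever its $h$-th entry is nonzero,
\[
(d^{j+1}-d^j)_h\,(Kd^j)_h\ge 1/2;
\]
\item[(ii)] $|Kd^j|\le10$ for all $j$;
\item[(iii)] $|Kz_g+\eta e_g|\le\eta/300$.
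\end{itemize}
\end{lemma}

\begin{proof}
\textsc{Step 1. The matrix and the endpoints.}
Split the indices into three groups of six. In each group, five indices have weight $\lambda_g=1$ and are called \emph{ordinary}. The sixth has weight $\lambda_g=\sqrt2$. Let $U:\R^{18}\to\R^3$ give the weighted sum over each group, and put
\[
H=-\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix},\qquad
B=U^\top U-\operatorname{diag}(\lambda_g^2),\qquad
K=U^\top HU+\epsilon B .
\]
The matrix $K$ is symmetric with zero diagonal.

The linear map $(x,\zeta)\mapsto U^\top Hx+B\zeta$ from $\R^3\times\ker U$ to $\R^{18}$ is injective. Indeed, if the image vanishes, pairing it with $\zeta$ gives $\sum_g\lambda_g^2\zeta_g^2=0$. Then $x=0$, because $U^\top H$ is injective. The map is thus bijective, and we can write
\[
-e_g=U^\top Hx^g+B\zeta^g,\qquad x^g\in\R^3,\quad\zeta^g\in\ker U.
\]
Fix $\eta\in(0,1/20]$ such that $\eta|x^g|\le1/2$ and $\eta\|B\|\,|\zeta^g|\le1/20$ for all $g$.

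We can choose $z_g=z_g(\epsilon)\in\Z^{18}$ such that
\[
Uz_g\to\eta x^g\quad\text{and}\quad\epsilon z_g\to\eta\zeta^g\qquad\text{as }\epsilon\downarrow0.
\]
To see this, round $\eta\zeta^g/\epsilon$ to an integer vector $z'$, so that $|Uz'|\le\|U\|$. The set $U\Z^{18}=(\Z+\sqrt2\,\Z)^3$ is dense. For any prescribed accuracy, we can therefore bring $U(z'+z'')$ that close to $\eta x^g$ with $z''$ in a finite subset of $\Z^{18}$ that does not depend on $\epsilon$. It remains to let the accuracy improve slowly as $\epsilon\downarrow0$.

It follows that $Kz_g\to-\eta e_g$. Fix $\epsilon$ so small that (iii) holds and that, for all $g$,
\begin{equation}\label{eq:eps}
|Uz_g|\le1,\qquad \epsilon\|B\|(|z_g|+3)\le0.08 .
\end{equation}

\medskip
\textsc{Step 2. The sequence.}
Call an increment $s\in\{-1,0,1\}^{18}$ \emph{allowed} at $d$ if $s_h(HUd)_a\ge2-\sqrt2$ whenever $s_h\neq0$ and $h$ belongs to group $a$. In particular, any vector of $\{0,1\}^{18}$ may be subtracted when all entries of $Ud$ are at least $1/2$, and may be added when they are all at most $-1/2$.

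By symmetry, assume that $g$ is in the first group. At $d=e_g$ we have $HUd=(0,-\lambda_g,-\lambda_g)$. Subtract $1$ at two ordinary indices in each of groups $2$ and $3$. This gives
\[
Ud=(\lambda_g,-2,-2),\qquad HUd=(4,\,2-\lambda_g,\,2-\lambda_g).
\]
Next add $1$ at those four indices, and at two further ordinary indices in each of the three groups. Both increments are allowed. They lead to $e_g+v$, where $v\in\{0,1\}^{18}$ and $Uv=(2,2,2)$.

Join $e_g$ to $z_g$ by a sequence $(c^j)$ with increments of the form $\pm e_h$, monotone in each coordinate, such that $|Uc^j|\le3/2$. Such a sequence is obtained by treating the groups one at a time. As long as increments of both signs remain in a group, take a positive one if its current weighted sum is nonpositive, and a negative one otherwise. Once only one sign remains, the sum moves monotonically to its final value, which lies in $[-1,1]$.

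We pass from $c^j+v$ to $c^{j+1}+v$ in two increments. Suppose that $c^{j+1}-c^j=\pm e_h$. Let $s$ be the indicator vector of a set that consists of four ordinary indices from each group and does not contain $h$. For the plus sign, use $-s$ and then $s+e_h$. For the minus sign, use $-s-e_h$ and then $s$. The entries of $Ud$ lie in $[1/2,7/2]$ before the first increment and in $[-7/2,-1/2]$ before the second, so both are allowed. On reaching $z_g+v$, subtract $v$.

Along the whole sequence, $|Ud|\le7/2$ and $|d|\le|z_g|+3$. By \eqref{eq:eps}, $(Kd)_h$ differs by at most $0.08$ from $\lambda_h(HUd)_a$, where $a$ is the group of $h$. Properties (i) and (ii) follow, since $2-\sqrt2-0.08>1/2$ and $7\sqrt2+0.08<10$.
\end{proof}

\subsection{The forced system}

\begin{proposition}[Forced trap]\label{prop:forced}
There are an invertible symmetric $18\times18$ matrix $K$ with zero diagonal, a vector $b$ with negative entries such that $b^\top K^{-1}b=7/2$, and an integer $P_0\ge18$ with the following property. For every integer $P\ge P_0$, there are a $P$-periodic sequence $(\theta_s)$ in $\R^{18}$ and rates $\beta\in(0,1)^{18}$ for which the fields $y\mapsto Ky-\theta_s$ have a trap centered at $0$.
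\end{proposition}

\begin{proof}
Take $K$ and $\eta$ from Lemma~\ref{lem:routine}. By (iii), the vectors $Kz_g$ are linearly independent, so $K$ is invertible. Let $P_0=\sum_g(1+J_g)$.

\medskip
\textsc{Step 1. The schedule.}
Divide a period into one block of length $1+J_g$ for each $g$, followed by $P-P_0$ idle times. To each time $s$ we attach two profiles $a_s^0,a_s^1$ and a vector $\tau_s$. By default, $a^0_{s,h}=a^1_{s,h}=0$ and $\tau_{s,h}=11$. The exceptions occur in the blocks.

At the first time of block $g$, set $a^1_{s,g}=1$ and $\tau_{s,g}=0$. The remaining times of the block correspond, in order, to the increments $d^{j+1}-d^j$. Where the increment equals $1$, set $a^1_{s,h}=1$ and $\tau_{s,h}=1/4$. Where it equals $-1$, set $a^0_{s,h}=1$ and $\tau_{s,h}=-1/4$. Within the block, the partial sums of $a^1_s-a^0_s$ are then $d^0,\dots,d^{J_g}$.

Extend these data periodically, and define
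\[
\beta^0=\frac1P\sum_{s<P}a^0_s,\qquad
\beta=\frac1{2P}\sum_{s<P}(a^0_s+a^1_s)=\beta^0+\frac1{2P}\sum_gz_g,
\]
\[
\bar y_s=\sum_{r<s}(a^0_r-\beta^0),\qquad \theta_s=K\bar y_s+\tau_s .
\]
The sequences $\bar y_s$ and $\theta_s$ are periodic. Since $a^0_{s,g}\ne a^1_{s,g}$ at the start of block $g$, we have $0<\beta_g<1$.

\medskip
\textsc{Step 2. One period.}
Choose $\delta>0$ with $\delta\le\eta/100$ and $P\|K\|\delta\le\eta/100$. For a $\delta$-path $(y_s)$, put $q_s=K(y_s-\bar y_s)$. The field at time $s$ is $q_s-\tau_s$, and
\[
\Bigl|q_{s+1}-q_s-K(a_s-a^0_s)+\frac1{2P}\sum_gKz_g\Bigr|\le\|K\|\delta .
\]
Assume that $|q_0|\le2\eta$. Call block $g$ \emph{active} if player $g$ plays $1$ at its first time. We claim that $a_s=a_s^1$ during active blocks, and $a_s=a_s^0$ at all other times of the period.

Suppose that this holds before time $s\le P$. Let $G$ be the set of active blocks already completed. Let $d$ be the current partial sum $d^j$ if an active block is under way, and $d=0$ otherwise. By (iii),
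\begin{equation}\label{eq:period}
\Bigl|q_s-Kd-q_0-\frac{\eta s}{2P}\one+\eta\sum_{g\in G}e_g\Bigr|
\le\frac{18\eta}{300}+\frac{9\eta}{300}+\frac{\eta}{100}=\frac\eta{10}.
\end{equation}
Hence $|q_s-Kd|\le4\eta\le1/5$. By (ii), a player with $\tau_{s,h}=11$ plays $0$. If $\tau_{s,h}=\pm1/4$, the field of player $h$ has absolute value at least $1/20>\delta$. Its sign is that of $-\tau_{s,h}$ in an inactive block and, by (i), that of $\tau_{s,h}$ in an active block. This proves the claim at time $s$.

Now apply \eqref{eq:period} at the start of block $g$. The block is active if $q_{0,g}\ge\eta$, and inactive if $q_{0,g}\le-\eta$. At $s=P$, the same estimate shows that $q_{P,g}-q_{0,g}$ is within $\eta/10$ of $-\eta/2$ if the block is active, and of $\eta/2$ otherwise. Therefore $|q_P|\le2\eta$. Iterating over periods gives a uniform bound on all $\delta$-paths with $|y_0|\le\delta$.

\medskip
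\textsc{Step 3. The vector $b$.}
The matrix $K$ is invertible and has zero trace, so $K^{-1}$ has a positive eigenvalue. There is thus a vector $b$ with nonzero entries such that $b^\top K^{-1}b=7/2$. Exchange the two actions of each player $g$ with $b_g>0$. For the corresponding diagonal sign matrix $S$, this replaces $y,\theta_s,b,K$ by $Sy,S\theta_s,Sb,SKS$, and replaces $\beta_g$ by $1-\beta_g$ for those players. The trap is preserved, and all entries of $b$ become negative.
\end{proof}

\section{A trap without forcing}\label{sec:auto}

\begin{theorem}[Autonomous trap]\label{thm:trap}
For every sufficiently large $N$, there are an invertible symmetric $N\times N$ matrix $A$ with zero diagonal and rates $\alpha\in(0,1)^N$ for which the field $w\mapsto Aw$ has a trap.
\end{theorem}

A clock will consist of two large teams that discourage each other and play $1$ together once every $L$ steps. At each of these ticks, a single member of each team is allowed to abstain. This makes it possible to correct every member's frequency without disturbing the clock. The other clocks determine whose turn it is, and a copy of the forced system makes the abstentions occur when they are needed.

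\subsection{Construction}

\paragraph{Constants.}
Let $L_1<L_2<\cdots$ be the primes that are at least $P_0$. Apply Proposition~\ref{prop:forced} with $P=L_1$ and with $P=L_2$. Let $\delta_0\le1$ and $R_0$ be a tolerance and a radius valid for both traps. Fix $\Lambda\ge1$ with $\Lambda^{-1}|K^{-1}b|\le\delta_0/4$, and set
\[
C_0=18\Lambda|b|(R_0+2)+2,\qquad C_1=4C_0+5,\qquad M=2C_0+2 .
\]
For a large integer $k$, put
\[
\mathcal L=\{L_1,\dots,L_k\},\qquad T=L_1\cdots L_k,\qquad \rho=T^{-3},\qquad \delta=T^{-4},
\]
\[
B_k=(4Mk+1)C_1+C_0+1 .
\]
In this section, $o(1)$ denotes a quantity that tends to $0$ as $k\to\infty$, uniformly over players, times and paths.

\paragraph{Players.}
There is one \emph{team} $m=(L,r,\pm)$ for each $L\in\mathcal L$, each residue $r\in\{0,\dots,L-1\}$ and each sign. We write $L_m=L$ and $r_m=r$, and denote by $m'$ the team with the same $L,r$ and the opposite sign. The \emph{ticks} of $m$ are the times $t\equiv r_m\pmod{L_m}$.

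The team has one \emph{member} $i$ for each label $\ell_i\in\Z/T\Z$ with $\ell_i\equiv r_m\pmod{L_m}$. It therefore has $n_m=T/L_m$ members. Member $i$ has coordinate $w_i$ and rate $1/L_m-\rho$. We write $i\in m$ and $S_m=\sum_{i\in m}w_i$.

Each team also has a \emph{regulator}, which consists of eighteen further players with coordinates $u_m\in\R^{18}$. Let $P_m=L_1$ if $L_m\ne L_1$, and $P_m=L_2$ otherwise. Let $(\theta^m_s)$ and $\beta^m$ be the data of Proposition~\ref{prop:forced} for the period $P_m$. The regulator has rates $\beta^m/L_m$. Since $L_m$ and $P_m$ are coprime, there is a function $\vartheta_m$ on $\Z/P_m\Z$ such that
\[
\vartheta_m(r_m+sL_m)=\theta^m_s\qquad\text{for all }s\ge0.
\]

By Chebyshev's estimate for primes, $L_k$ and the number of teams are bounded by polynomials in $k$. So is $B_k$. On the other hand, $n_m\ge2^{k-1}$. Any polynomial in the first three quantities, divided by $n_m$, is therefore $o(1)$.

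\paragraph{The field.}
For $L\in\mathcal L$ and $r\in\Z/L\Z$, define the affine function
\[
E_{L,r}=\frac1L+\frac LT\bigl(S_{(L,r-1,+)}-S_{(L,r,+)}\bigr).
\]
Let $\Psi=\sum_m\Psi_m$, where
\begin{align*}
\Psi_m={}&\frac14\sum_{\substack{i,j\in m\\ i\ne j}}w_iw_j-\frac12S_mS_{m'}
+\frac{\Lambda^2}{2}u_m^\top Ku_m+\Lambda S_m\,b^\top u_m\\
&-\Lambda^2\sum_{r\in\Z/P_m\Z}E_{P_m,r}\,\vartheta_m(r)^\top u_m
+M\sum_{i\in m}w_i\sum_{L\in\mathcal L\setminus\{L_m\}}(1-E_{L,\ell_i}).
\end{align*}
This is a polynomial of degree two in which no variable is squared. The field $\nabla\Psi$ is therefore affine, and its linear part is symmetric with zero diagonal.

\paragraph{Deviations.}
The intended motion of a member of $m$ is the sawtooth
\[
\sigma_m(t)=\frac{(r_m-t)\bmod L_m}{L_m}.
\]
It vanishes at ticks and is at least $1/L_m$ at all other times. Its increment is $1-1/L_m$ at a tick and $-1/L_m$ otherwise. Along a path, define for $i\in m$
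\[
d_i=w_i-\sigma_m(t),\qquad \Delta_m=\sum_{i\in m}d_i,\qquad
y_m=u_m+\Lambda^{-1}\Delta_mK^{-1}b .
\]
The functions $E_{L,r}$ read the time, in the sense that
\begin{equation}\label{eq:read}
E_{L,r}=\one_{\{t\equiv r\ (\mathrm{mod}\ L)\}}+\frac LT\bigl(\Delta_{(L,r-1,+)}-\Delta_{(L,r,+)}\bigr).
\end{equation}

Let $I_{L,r}$ be the set of members $j$ whose team has a period other than $L$ and whose label satisfies $\ell_j\equiv r\pmod L$. It has $2(k-1)T/L$ elements. Put $Y_m=0$ for teams with the minus sign, and
\[
Y_m=\frac M{n_m}\Bigl(\sum_{j\in I_{L,r}}d_j-\sum_{j\in I_{L,r+1}}d_j\Bigr)\qquad\text{for }m=(L,r,+).
\]
Then $|Y_m|\le4Mk\max_j|d_j|$. Finally, define the \emph{reduced field} of $i\in m$ by
\begin{equation}\label{eq:q}
q_i=-3\Delta_m-\Delta_{m'}-\tfrac12d_i+Y_m .
\end{equation}

\subsection{Stability of the construction}

\begin{proposition}\label{prop:clock}
Let $k$ be sufficiently large. Consider a $\delta$-path for the field $\nabla\Psi$ and the rates above, which starts within distance $\delta$ of the point given by $w_i=\sigma_m(0)$ for $i\in m$ and $u_m=r_m\beta^m/L_m$. At all times, for every team $m$ and every $i\in m$,
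\begin{equation}\label{eq:ind}
|y_m|\le R_0+2,\qquad q_i\ge-C_0-1,\qquad |d_i|\le C_1,\qquad |\Delta_m|\le B_k .
\end{equation}
In particular, $\nabla\Psi$ has a trap.
\end{proposition}

\begin{proof}
At time $0$, the quantities $d_i$, $\Delta_m$ and $q_i$ are $o(1)$, and $|y_m|\le2$. Assume that \eqref{eq:ind} holds at times $0,\dots,t$. We first determine the decisions at these times, and then prove the four bounds at time $t+1$.

\medskip
\textsc{Step 1. The decisions.}
Consider a time $s\le t$. Then $|u_m|\le R_0+2+B_k$ and $|q_i|\le5B_k$. Using \eqref{eq:read} and $S_m=n_m\sigma_m+\Delta_m$, we obtain
\begin{equation}\label{eq:fieldu}
\nabla_{u_m}\Psi=\Lambda^2\bigl(Ky_m-\vartheta_m(s)\bigr)+\Lambda n_m\sigma_m(s)\,b+o(1).
\end{equation}
For $i\in m$,
\[
\partial_i\Psi=\tfrac12(S_m-w_i)-S_{m'}+\Lambda b^\top u_m
+M\sum_{L\ne L_m}(1-E_{L,\ell_i})+Z_m,
\]
where $Z_m$ comes from differentiating the functions $E_{L,r}$. This term vanishes for teams with the minus sign. For $m=(L,r,+)$, it equals
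\[
\frac M{n_m}\Bigl(\sum_{j\in I_{L,r}}w_j-\sum_{j\in I_{L,r+1}}w_j\Bigr)
+\frac{\Lambda^2}{n_m}\sum_{\tilde m:\,P_{\tilde m}=L}\bigl(\vartheta_{\tilde m}(r)-\vartheta_{\tilde m}(r+1)\bigr)^\top u_{\tilde m}.
\]
By the Chinese remainder theorem, each team has as many members in $I_{L,r}$ as in $I_{L,r+1}$. The sawteeth therefore cancel in the first term, and $Z_m=Y_m+o(1)$. Moreover,
\[
\Lambda b^\top u_m=\Lambda b^\top y_m-\tfrac72\Delta_m,\qquad |\Lambda b^\top y_m|\le C_0-2.
\]
Collecting terms gives
\begin{equation}\label{eq:fieldw}
\Bigl|\partial_i\Psi+\frac{n_m+1}{2}\,\sigma_m(s)-M\,N_i(s)-q_i\Bigr|\le C_0-1,
\end{equation}
where $N_i(s)$ is the number of $L\in\mathcal L\setminus\{L_m\}$ with $s\not\equiv\ell_i\pmod L$.

If $s$ is not a tick of $m$, then $n_m\sigma_m(s)\ge n_m/L_m$. The terms containing $\sigma_m$ then dominate in \eqref{eq:fieldu} and \eqref{eq:fieldw}, and they are negative. So all members of $m$ and all players of its regulator play $0$.

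Suppose that $s$ is a tick. By \eqref{eq:fieldu}, the regulator follows the field $Ky_m-\vartheta_m(s)$ with tolerance $\delta_0$. A member with $N_i(s)\ge1$ has field at least $M-2C_0=2$, and plays $1$. Exactly one member has $N_i(s)=0$, namely the one with $\ell_i\equiv s\pmod T$. We say that it is her \emph{turn}, and that she \emph{skips} if she plays $0$. By \eqref{eq:fieldw}, on her turn,
\begin{equation}\label{eq:skip}
\text{$i$ skips if }q_i<-C_0,\qquad\text{and $i$ does not skip if }q_i>C_0 .
\end{equation}
Consequently, for every member $i$ and every $s\le t$,
\begin{equation}\label{eq:dinc}
\bigl|d_i(s+1)-d_i(s)-\rho+\one_{\{i\text{ skips at time }s\}}\bigr|\le\delta .
\end{equation}
Apart from skips, each $d_i$ thus increases by an amount between $\rho/2$ and $2\rho$ per step. Over at most $T$ steps, these small increments contribute $o(1)$ to each $d_i$, each $\Delta_m$ and each $q_i$.

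\medskip
\textsc{Step 2. The regulators.}
From one tick of $m$ to the next, at most one member of $m$ skips, so $\Delta_m$ changes by at most $2$. Let $a$ be the action of the regulator at the first of these ticks. The increment of $y_m$ differs from $a-\beta^m$ by at most $\delta_0/2+L_m\delta\le\delta_0$. At the first tick, which is time $r_m$, we have $y_m=o(1)$.

The values of $y_m$ at the ticks up to time $t+1$ therefore form a $\delta_0$-path of the forced system. They are bounded by $R_0$. Between ticks, $y_m$ stays within $2$ of its value at the last tick, and before the first tick $|y_m|\le2$. This proves the first bound at time $t+1$.

\medskip
\textsc{Step 3. The reduced fields.}
By \eqref{eq:dinc} and the bound on $\Delta_m$, each team has at most $2B_k+2$ skips during any interval of at most $T$ times in $[0,t]$. By \eqref{eq:q}, a skip in $m$ or $m'$ raises $q_i$ for $i\in m$, and a skip by $i$ herself raises it by $7/2$. Any other skip changes $q_i$ by at most $M/n_m$. Over at most $T$ steps, all negative contributions to $q_i$ therefore add up to $o(1)$.

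If $i$ has had no turn in $[0,t]$, then $t<T$ and $q_i(t+1)\ge-1$. Otherwise, let $s$ be her last turn, so that $t+1-s\le T$. If she did not skip, then $q_i(s)\ge-C_0$ by \eqref{eq:skip}. If she skipped, then $q_i(s)\ge-C_0-1$ and she gained $7/2$. In both cases, $q_i(t+1)\ge-C_0-1$.

\medskip
\textsc{Step 4. The individual deviations.}
Let $i,j\in m$. If $i$ skips at a time $s\le t$, then \eqref{eq:q}, \eqref{eq:ind} and \eqref{eq:skip} give
\[
d_j(s)-d_i(s)=2\bigl(q_i(s)-q_j(s)\bigr)\le4C_0+2 .
\]
Let $s'$ be the time that follows the last skip of $i$ in $[0,t]$, or $s'=0$ if there is none. In either case,
\[
d_j(s')-d_i(s')\le4C_0+3+o(1).
\]
From time $s'$ on, $d_i$ increases by at least $\rho/2$ per step. It stays in $[-C_1,C_1]$ until time $t$, so $t+1-s'\le4C_1/\rho+1$. During this interval, $d_j-d_i$ increases by at most $2\delta$ per step. Since $\delta/\rho=o(1)$, we get
\[
d_j(t+1)-d_i(t+1)\le4C_0+4 .
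\]
This holds for every pair in $m$. The mean deviation is $\Delta_m(t+1)/n_m$, which is $o(1)$ because $|\Delta_m(t+1)|\le B_k+2$. Hence $|d_i(t+1)|\le C_1$.

\medskip
\textsc{Step 5. The team deviations.}
By Step~4, at all times up to $t+1$ and for $i\in m$,
\[
|q_i+3\Delta_m+\Delta_{m'}|\le(4Mk+1)C_1=B_k-C_0-1 .
\]
Together with Step~3, this gives
\begin{equation}\label{eq:upper}
3\Delta_m+\Delta_{m'}\le B_k\qquad\text{for every team }m.
\end{equation}
When a member of $m$ skips, \eqref{eq:skip} also gives $3\Delta_m+\Delta_{m'}\ge-B_k$. At such a time,
\[
8\Delta_m=3(3\Delta_m+\Delta_{m'})-(3\Delta_{m'}+\Delta_m)\ge-4B_k .
\]
The quantity $\Delta_m$ decreases only at these times, and by at most $1$. Thus $\Delta_m\ge-B_k/2-1$ up to time $t+1$, for every team. Applying this to $m'$ in \eqref{eq:upper} gives $\Delta_m\le B_k/2+1/3$. This proves the last bound and completes the induction.
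\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Write $\nabla\Psi(w)=A_0w+h$, where $w$ now lists all coordinates. By Proposition~\ref{prop:clock}, this field has a trap, with some tolerance $\delta$ and radius $R$. The matrix $\one\one^\top-I$ is invertible, so $A=A_0+s(\one\one^\top-I)$ is invertible for all but finitely many $s$. Choose such an $s$ with $\|A-A_0\|R\le\delta/2$.

By induction on its length, a $(\delta/2)$-path for $Aw+h$ that starts within $\delta/2$ of the center is a $\delta$-path for $A_0w+h$. Hence $Aw+h$ has a trap. Translating the coordinates by $A^{-1}h$ removes $h$. This proves the theorem for one value of $N$.

To pass from $N$ to $N+1$, let $A$ have a trap with center $w^*$ and tolerance $\delta$. Since $A^{-1}$ has a positive eigenvalue, there is a vector $c$ with $\kappa=c^\top A^{-1}c>0$ and $|A^{-1}c|\le\delta/4$. Add a player with coordinate $v$ and rate $1/2$, and use the invertible matrix
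\[
\begin{pmatrix}A&c\\c^\top&0\end{pmatrix}.
\]
Take the center $(w^*,0)$ and the tolerance $\min(\delta/2,1/4)$. Along any path of the new system, $y=w+vA^{-1}c$ is a $\delta$-path of the old one that starts within $\delta$ of $w^*$. It is therefore bounded. The field of the new player is $c^\top y-\kappa v$, so $v$ moves toward $0$ whenever $|v|$ exceeds a fixed constant. The new system thus has a trap.
\end{proof}

\section{Persistence of mixed equilibria}\label{sec:persist}

\subsection{A general persistence theorem}

\begin{theorem}[Persistence of a completely mixed equilibrium]\label{thm:main}
For every sufficiently large $N$, there are an open set $\mathcal U$ of $N$-player two-action games containing a game with identical interests, constants $\delta_1,R>0$ and a vector $w^*\in\R^N$ with the following property. Every game in $\mathcal U$ has a regular completely mixed equilibrium $x^*$ for which the three conditions below imply \eqref{eq:concl}.

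\medskip
\noindent\textbf{(H1)} The steps satisfy $0<\gamma_t\le\delta_1$ and $|\gamma_t/\gamma_{t+1}-1|\le\delta_1$ for all $t$.

\medskip
\noindent\textbf{(H2)} The perturbations satisfy $|\varepsilon_t|\le\delta_1$ for all $t$.

\medskip
\noindent\textbf{(H3)} The initial state satisfies $|X_0-x^*-\gamma_0w^*|\le\delta_1\gamma_0$.

\medskip
\noindent Under these conditions, for every choice of best responses, the solution of \eqref{eq:dyn} satisfies
\begin{equation}\label{eq:concl}
|X_t-x^*|\le R\gamma_t\qquad\text{for all }t\ge0,
\end{equation}
and the projection $\Pi$ never acts.
\end{theorem}

\begin{proof}
Take $A$ and $\alpha$ from Theorem~\ref{thm:trap}, with a trap of center $w^*$, tolerance $\delta$ and radius $R$. The function $\Phi(x)=\frac12(x-\alpha)^\top A(x-\alpha)$ is affine in each variable. It defines a game with identical interests for which $D(x)=A(x-\alpha)$. For small $\epsilon>0$, let $\mathcal U$ be the open set of games with
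\[
|D(\alpha)|<\epsilon,\qquad \max_{x\in[0,1]^N}\|\nabla D(x)-A\|<\epsilon .
\]
For such a game, $x\mapsto x-A^{-1}D(x)$ is a contraction of the ball of radius $2\|A^{-1}\|\epsilon$ about $\alpha$. Its fixed point $x^*$ is a regular completely mixed equilibrium. On the cube,
\begin{equation}\label{eq:lin}
|D(x)-A(x-x^*)|\le\epsilon|x-x^*| .
\end{equation}

Put $w_t=(X_t-x^*)/\gamma_t$. If $\delta_1\le\delta$, then (H3) gives $|w_0-w^*|\le\delta$. Suppose that $w_0,\dots,w_t$ is a $\delta$-path, so that $|w_t|\le R$. If $\epsilon R\le\delta$, then \eqref{eq:lin} shows that $a_t$ satisfies condition (i) of Definition~\ref{def:trap}. Before projection, the next rescaled state is
\[
w'=\frac{\gamma_t}{\gamma_{t+1}}\bigl((1-\gamma_t)w_t+a_t-x^*+\varepsilon_{t+1}\bigr).
\]
It differs from $w_t+a_t-\alpha$ by at most $C(\epsilon+\delta_1)$, where $C$ depends only on $A$ and $R$. For small $\epsilon$ and $\delta_1$, the point $w'$ therefore extends the $\delta$-path, and $|w'|\le R$. For small $\delta_1$, the point $x^*+\gamma_{t+1}w'$ lies in the cube. Hence $w_{t+1}=w'$, and the result follows by induction.
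\end{proof}

\begin{remark}
The potential games in $\mathcal U$ form a nonempty open subset of the space of potential games, and so have positive Lebesgue measure in that space. In each of them, $x^*$ is a nondegenerate saddle point of the potential.
\end{remark}

\subsection{Application to fictitious play}

In fictitious play with initial belief $X_0$ and initial weight $\kappa>0$, the profile $a_t$ is a best response to
\[
X_t=\frac{\kappa X_0+a_0+\dots+a_{t-1}}{\kappa+t}.
\]
Fictitious play \emph{without priors} is the case where $\kappa=1$ and $X_0$ is a pure profile, regarded as the play of the first round.

\begin{corollary}\label{cor:fp}
Let $N$ be sufficiently large. The following statements hold for every way of breaking ties.
\begin{itemize}
\item[(a)] For every game in $\mathcal U$, there is a nonempty open set of pairs $(\kappa,X_0)$ from which fictitious play converges to the completely mixed equilibrium $x^*$, with $|X_t-x^*|=O(1/t)$.
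\item[(b)] There is an open set of $(N+1)$-player two-action games, containing a game with identical interests, in which fictitious play without priors, started from $\one$, converges at rate $O(1/t)$ to a regular equilibrium where $N$ players mix.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), take $\varepsilon_t=0$ and $\gamma_t=1/(\kappa+t+1)$. Condition (H1) holds for $\kappa>1/\delta_1$. Condition (H3), with strict inequality, then defines a nonempty open set of pairs.

For (b), we use an extra player whose first move takes the place of the prior. Put $\hat w=w^*-\one+\alpha$, and consider the common payoff
\[
\tfrac12(x-\alpha)^\top A(x-\alpha)+y\,(x^\top A\hat w-C),\qquad (x,y)\in[0,1]^N\times[0,1].
\]
Choose $C$ so large that action $0$ is strictly dominant for the last player. Let $D$ denote the payoff differences of the first $N$ players.

Fix $\epsilon>0$. In every sufficiently close game, the dominance persists. As in the preceding proof, there is a regular equilibrium $(x^*,0)$ with $|x^*-\alpha|\le\epsilon$ and
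\[
|D(x,y)-A(x-x^*)-yA\hat w|\le\epsilon\,(|x-x^*|+y).
\]
After $n\ge1$ rounds, the empirical frequencies have the form $(x_n,1/n)$. Put $w_n=n(x_n-x^*)+\hat w$, and let $a_n$ be the next play of the first $N$ players. Then
\[
|w_1-w^*|\le\epsilon,\qquad w_{n+1}=w_n+a_n-x^*,\qquad
|nD(x_n,1/n)-Aw_n|\le\epsilon\,(|w_n-\hat w|+1).
\]
For small $\epsilon$, induction shows that $(w_n)_{n\ge1}$ is a $\delta$-path. It is therefore bounded.
\end{proof}

\subsection{Application to invariant measures}

Fix a Borel map $a:[0,1]^N\to\{0,1\}^N$ that selects a best response, and let $(\varepsilon_t)$ be i.i.d.\ with law $\mu$. Denote by $P^\gamma$ the Markov kernel of \eqref{eq:dyn} with $\gamma_t=\gamma$ and $a_t=a(X_t)$.

\begin{theorem}[Invariant measures converging to a saddle]\label{thm:inv}
Consider a game in $\mathcal U$. Assume that $\mu$ has a density and is supported in $[-\delta_1,\delta_1]^N$. For every $\gamma\in(0,\delta_1]$, the kernel $P^\gamma$ has an invariant probability measure $\nu^\gamma$ supported in $\{|x-x^*|\le R\gamma\}$. In particular, $\nu^\gamma$ converges weakly to the Dirac mass at $x^*$ as $\gamma\to0$.
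\end{theorem}

\begin{proof}
Start the chain at $x^*+\gamma w^*$. By Theorem~\ref{thm:main}, it stays in the stated ball and is never projected. For $t\ge1$, the density of $X_t$ is therefore a mixture of translates of the density of $\gamma\varepsilon_1$, by vectors in the unit cube. These translates form a compact subset of $L^1(\R^N)$, whose closed convex hull is also compact.

The Ces\`aro means of the laws of $X_1,X_2,\dots$ thus converge in total variation along a subsequence. Since $P^\gamma$ is continuous for total variation, the limit is invariant.
\end{proof}

\begin{remark}
The theorem covers centered laws with positive definite covariance, such as the uniform law on $[-\delta_1,\delta_1]^N$. It does not assert that $\nu^\gamma$ is the only invariant measure. It is also consistent with the saddle-point theorem of \cite{Attali}, which assumes a $C^2$ update map and an exact Lyapunov inequality.
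\end{remark}

\section{Exclusion under noise of full support}\label{sec:excl}

A trap has diameter of order $\gamma$, so a sufficiently large shock leaves it. We now show that such shocks restore exclusion. The first ingredient is a test function for the rescaled chain.

\begin{lemma}[Construction of a test function]\label{lem:test}
Let $A$ be a symmetric $n\times n$ matrix with a positive eigenvalue, and let $c_0>0$. Let $\xi$ be a centered integrable random vector whose law has support $\R^n$. There are a Lipschitz function $G$ with $G(0)=0$ and a constant $c>0$ such that
\[
\E\,G(w+v+\xi)-G(w)\ge c
\]
whenever $|v|\le1$ and $v^\top Aw\ge c_0|w|_2$.
\end{lemma}

\begin{proof}
Put $Q=w^\top Aw$, $\eta=c_0/\sqrt n$ and $W=Q^2+\eta^2|w|_2^4$. Define $g=QW^{-1/4}$, with $g(0)=0$. This function is positively homogeneous of degree one and smooth away from $0$, hence Lipschitz. It is unbounded above, and
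\[
\nabla g=W^{-5/4}\bigl((2W-Q^2)Aw-\eta^2Q|w|_2^2\,w\bigr).
\]
We have $2W-Q^2\ge W$ and $\eta|Q||w|_2^2\le W/2$. For $w\neq0$ and $v$ as in the statement, it follows that
\[
v^\top\nabla g(w)\ge\tfrac12c_0|w|_2W^{-1/4}\ge c_1
\]
for a constant $c_1>0$.

By homogeneity, the first-order Taylor remainder of $g$ at $w$, for an increment $z$, is at most $C\min(|z|,|z|^2/|w|)$. Since $\xi$ is centered and integrable, dominated convergence gives $R_1$ such that the mean increment of $g$ is at least $c_1/2$ when $|w|\ge R_1$. For $|w|\le R_1$, it is bounded below.

Let $g_1=(g-\max_{|w|\le R_1}g)_+$. By Jensen's inequality, the mean increment of $g_1$ is nonnegative when $|w|\ge R_1$. For $|w|\le R_1$, it equals $\E g_1(w+v+\xi)$. This quantity is continuous in $(w,v)$, and it is positive because $\xi$ has full support. It therefore has a positive lower bound on $\{|w|\le R_1,\ |v|\le1\}$. Take $G=g+C'g_1$ with $C'$ large.
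\end{proof}

\begin{theorem}[Exclusion of regular non-pure equilibria]\label{thm:excl}
Consider a two-action potential game with any number of players, and any Borel selection of best responses. Assume the following.

\medskip
\noindent\textbf{(H-Noise)} The law $\mu$ is centered, has a finite first moment and has support $\R^N$.

\medskip
\noindent Let $\nu^0$ be a weak limit of $P^\gamma$-invariant probability measures $\nu^\gamma$ along a sequence $\gamma\to0$. Then $\nu^0$ is carried by the Nash equilibria, and $\nu^0(\{x^*\})=0$ for every regular non-pure equilibrium $x^*$. If all equilibria are regular, $\nu^0$ is carried by the pure equilibria.
\end{theorem}

\begin{proof}
Write $Z_x=x+\gamma(a(x)-x+\varepsilon_1)$, and let $L_\gamma\phi(x)=\gamma^{-1}\E[\phi(Z_x)-\phi(x)]$. Suppose that $\phi$ has bounded first and second derivatives. By dominated convergence,
\begin{equation}\label{eq:gen}
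L_\gamma\phi(x)=\nabla\phi(x)^\top(a(x)-x)+o(1),
\end{equation}
uniformly on the cube. Here and below, $o(1)$ refers to the limit $\gamma\to0$.

\medskip
\textsc{Step 1. The projection is negligible.}
Fix $s\in(0,1/2)$. Choose a smooth function $\chi$ on $\R$ with $0\le\chi'\le1$, such that $\chi'=1$ on $(-\infty,0]$ and $\chi'=0$ on $[s,\infty)$. Then
\[
\chi((\Pi z)_i)-\chi(z_i)=(-z_i)_+,\qquad \chi'(x_i)(a_i(x)-x_i)\ge-s.
\]
Invariance and \eqref{eq:gen} give
\[
\gamma^{-1}\int\E(-Z_{x,i})_+\,\nu^\gamma(dx)\le s+o(1).
\]
The same argument applies at the face $x_i=1$, and $s$ is arbitrary. Hence
\[
\gamma^{-1}\int\E|\Pi Z_x-Z_x|\,\nu^\gamma(dx)\to0.
\]
For any functions $\phi_\gamma$ with uniformly bounded Lipschitz constants, invariance now yields
\begin{equation}\label{eq:stat}
\int L_\gamma\phi_\gamma\,d\nu^\gamma\to0 .
\end{equation}

\medskip
\textsc{Step 2. Localization.}
Apply \eqref{eq:gen} and \eqref{eq:stat} to the potential, cut off outside a neighborhood of the cube. We obtain $\int\Gamma\,d\nu^0=0$, where
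\[
\Gamma(x)=D(x)^\top(a(x)-x)=\max_{z\in[0,1]^N}D(x)^\top(z-x).
\]
The function $\Gamma$ is continuous and nonnegative, and it vanishes exactly at the Nash equilibria. This proves the first assertion.

\medskip
\textsc{Step 3. Exclusion.}
Let $x^*$ be a regular equilibrium whose set $J$ of mixing players is nonempty. Put $A=(\partial_jD_i(x^*))_{i,j\in J}$. Let $\zeta:\R^N\to\R^J$ be smooth, compactly supported and equal to $A^{-1}D_J$ near the cube. Then $\zeta(x^*)=0$, and the columns of $\nabla\zeta(x^*)$ indexed by $J$ form the identity matrix. The vector $\xi=\nabla\zeta(x^*)\varepsilon_1$ is thus centered and integrable, with full support.

Let $x$ be a point of the cube with $|x-x^*|\le r$, where $r$ is small. Then $a_i(x)=x_i^*$ for $i\notin J$. Put $w=\zeta(x)/\gamma$ and $v=(a(x)-x^*)_J$. Since $Aw=D_J(x)/\gamma$ and $a(x)$ is a best response,
\[
v^\top Aw\ge\sum_{i\in J}\min(x_i^*,1-x_i^*)\,|(Aw)_i|\ge c_0|w|_2
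\]
for a constant $c_0>0$. Taylor's formula also gives
\[
\E\bigl|\zeta(Z_x)/\gamma-(w+v+\xi)\bigr|\le Cr+o(1).
\]
Take $G$ and $c$ from Lemma~\ref{lem:test}, and set $\psi_\gamma=\gamma\,G(\zeta/\gamma)$. These functions are uniformly Lipschitz and vanish at $x^*$. For the points $x$ under consideration, $L_\gamma\psi_\gamma(x)\ge c-Cr-o(1)$.

Let $\chi_r$ be a cutoff that equals $1$ within distance $2r$ of $x^*$, vanishes beyond distance $3r$ and has Lipschitz constant $1/r$. The function $\phi_\gamma=\chi_r\psi_\gamma$ has a Lipschitz constant bounded independently of $r$ and $\gamma$. By integrability, increments of size greater than $r$ contribute $o(1)$ to $L_\gamma\phi_\gamma$ and to $L_\gamma\psi_\gamma$. For small fixed $r$, we therefore have
\[
L_\gamma\phi_\gamma(x)\ge\frac c2\,\one_{\{|x-x^*|<r\}}-C\,\one_{\{r\le|x-x^*|\le4r\}}-o(1),
\]
with $C$ independent of $r$. By \eqref{eq:stat} and the portmanteau theorem,
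\[
\frac c2\,\nu^0(\{x^*\})\le C\,\nu^0\bigl(\{r\le|x-x^*|\le4r\}\bigr).
\]
The right-hand side tends to $0$ with $r$, so $\nu^0(\{x^*\})=0$.

Finally, regular equilibria are isolated, and the set of equilibria is compact. If all equilibria are regular, there are finitely many of them, and the last assertion follows.
\end{proof}

\section{Conclusion}

In potential games with sufficiently many players who move simultaneously, a regular mixed equilibrium can retain exact best-response dynamics forever. This behavior survives all small changes of the payoffs, all small bounded perturbations of the updates, and arbitrarily small steps. Generic convergence to pure equilibria therefore does not carry over from continuous time to fictitious play.

For the potential games constructed here, the covariance of the noise does not decide whether the saddle is excluded. A small uniform law admits invariant measures that converge to the saddle, while the Gaussian law with the same covariance gives it zero limiting mass.

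The construction uses many players in order to correct each clock by small amounts. We do not know the least number of players for which the phenomenon occurs, nor whether it can occur in two-player games with many actions.

\end{document}
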